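# The Logarithmic Term in the PAC-Bayesian Theorem for Chernoff-Type Tail Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $m$ be the size of an i.i.d. sample and $K$ the relative entropy between posterior and prior. For bounded losses and convex Chernoff-type tail bounds obeying a slope condition, we replace the term $\log m$ in the PAC-Bayesian theorem by $O(\log(2+K/\sqrt m))$ at fixed confidence. This is constant up to $K$ of order $\sqrt m$. For sub-exponential losses the same holds with $K$ replaced by $(1+K)\log m$. For $K\le m$, a converse shows that this order is optimal for bounded losses: it is forced by the Chernoff bound of any bounded loss distribution with at least three values.

## 1 The PAC-Bayesian theorem with a smaller overhead

A PAC-Bayesian theorem turns a tail bound for one concept into a bound valid for all distributions over concepts at once. The conversion costs a relative entropy and a further logarithmic term, which we call the *overhead*. Seeger [12] extended McAllester's theorem [10] to general tail bounds, with an overhead of about $\log m$. We determine the order of the overhead for tail bounds obtained by Chernoff's method.

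Let $S=(x_1,\dots,x_m)$ be drawn i.i.d. from a distribution $D$. The loss $l(c,x)$ of a concept $c$ is jointly measurable and takes values in a closed interval $J$, which may be unbounded. Its expectation $l(c)$ lies in the interior $J^\circ$, and its sample average is $\hat l(c)$. Put

$$X_c(x)=l(c,x)-l(c),\qquad \psi_c(\lambda)=\log \mathrm E\,e^{\lambda X_c}.$$

We assume that, for some $b>0$,

$$\mathrm E\,e^{|X_c|/b}\le 3\quad\text{for all }c. \tag{1}$$

Set $T=1$ if moreover $|X_c|\le b$ always, and $T=\log(3m)$ otherwise.

The tail bound is described by a continuous, jointly convex function $\phi:J\times J^\circ\to[0,\infty)$ with $\phi(l,l)=0$, differentiable in its first argument on $J^\circ$. We call $\phi$ *Chernoff-type* if

$$\phi(q,l(c))\le\sup_{\lambda\in\mathbb R}\{\lambda(q-l(c))-\psi_c(\lambda)\}\quad\text{for all }c\text{ and }q\in J. \tag{2}$$

Then $\Pr\{\hat l(c)\ge q\}\le e^{-m\phi(q,l(c))}$ for $q\ge l(c)$, and likewise for the lower tail. This is the hypothesis of [12] with $C=1$ and $\beta=m$. Conversely, by Cramér's theorem, any $\phi$ giving these tail bounds for every sample size satisfies (2).

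Finally, let $s(l)\ge1$ be any number satisfying the *slope condition*

$$b^2\big(\partial_q\phi(q,l)\big)^2\le s(l)\,\phi(q,l)\quad\text{whenever }q\in J^\circ,\ \phi(q,l)\le 1/s(l). \tag{3}$$

The usual tail bounds fit this framework, including both examples in [12]:

- Hoeffding's bound for losses in $[0,1]$ has $\phi=2(q-l)^2$, $b=1$ and $s=8$.
- The Bernoulli relative entropy has $b=1$ and $s=O(1/(l(1-l)))$.
- Bennett's bound for $|X_c|\le b$ and variance at most $\sigma^2\le b^2$ has $s=2b^2/\sigma^2$.
- The sub-Gaussian bound has $\phi=(q-l)^2/(2\sigma^2)$, $b=2\sigma$ and $s=8$.

Fix a prior $P$ before seeing $S$. For a posterior $Q$, write

$$\hat l(Q)=\mathrm E_{c\sim Q}[\hat l(c)],\qquad l(Q)=\mathrm E_{c\sim Q}[l(c)],\qquad K=\mathrm D[Q\,\|\,P].$$

We consider all $Q$ for which $K$ is finite and both averages converge absolutely. In the present setting, the theorem of [12] says that with probability at least $1-\delta$,

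$$(m-1)\,\phi(\hat l(Q),l(Q))\le K+\log(2m/\delta).$$

Maurer [9] reduced the overhead to $\log(2\sqrt m)$ for the Bernoulli relative entropy, and Catoni [3] obtained refinements by a union bound over $\lambda$. Langford [8] and Foong et al. [6] asked whether the term can be removed. For general Chernoff-type bounds, the closest results are these:

- Rodríguez-Gálvez, Thobaben and Skoglund [11] obtain an overhead logarithmic in $K$.
- Hellström and Guedj [7] obtain $2\log(1+\min\{K,m\hat l(Q)\})+O(1)$ for nonnegative losses.
- Casado et al. [2] obtain $\log m$, allowing the cumulant function to depend on the concept.

All these overheads are of order $\log m$ when $K$ and $m\hat l(Q)$ grow like powers of $m$. The following theorem shows that no growth is needed before $K$ reaches $\sqrt m$, for bounded losses.

**Theorem 1** *There is an absolute constant $A$ with the following property. Assume (1) and (2). For every prior $P$ and every $\delta\in(0,1)$, with probability at least $1-\delta$ over $S$, all posteriors $Q$ satisfy*

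$$m\,\phi\big(\hat l(Q),l(Q)\big)\le K+\log\frac A\delta+4\log\left(1+\frac{sT\,(1+K+\log\delta^{-1})}{\sqrt m}\right), \tag{4}$$

*where $s=s(l(Q))$ is as in (3).*

For fixed $s$ and $\delta$, the overhead is constant for $K=O(\sqrt m)$ if the loss is bounded, and for $K=O(\sqrt m/\log m)$ in general. Section 1.1 shows that the threshold $\sqrt m$, and the logarithmic growth beyond it, cannot be improved. We have not optimized $A$, and claim no numerical gain at small sample sizes. One may always take the better of (4) and an earlier bound at a cost of $\log2$.

The proof has two steps: a bound under the prior, and a change of measure. We rescale so that $b=1$, and define

$$Z_\lambda=\mathrm E_{c\sim P}\exp\Big(\lambda\sum_{i=1}^mX_c(x_i)-m\psi_c(\lambda)\Big).$$

The change of measure is the standard inequality $\mathrm E_Q[f]\le K+\log\mathrm E_P[e^f]$, which gives

$$m\Big(\lambda\big(\hat l(Q)-l(Q)\big)-\mathrm E_{c\sim Q}[\psi_c(\lambda)]\Big)\le K+\log Z_\lambda. \tag{5}$$

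Each $Z_\lambda$ has mean one, but the best $\lambda$ depends on the sample. Markov's inequality on a grid in $[0,\theta]$ loses a factor of about $\sqrt m\,\theta$. The first step replaces this by a power of $\sqrt m\,\theta^2$.

**Lemma 1** *There are absolute constants $\theta_0\in(0,1)$ and $A_0$ such that, under (1) with $b=1$, for every prior, every $0<\theta\le\theta_0$ and every $\tau>0$,*

$$\Pr_S\Big\{\sup_{0\le\lambda\le\theta}Z_\lambda>\tau\Big\}\le\frac{A_0\,\omega^3}{\tau},\qquad \omega=2+T\sqrt m\,\theta^2 .$$

We prove a Gaussian version by combining a first-crossing decomposition with Anderson's inequality [1]. We then transfer it to the sample by Lindeberg's replacement method, applied to a smoothed maximum. Smoothed maxima are familiar from high-dimensional central limit theorems [4], but the usual error estimates are too weak here. We instead charge the error to the decrease of a concave moment of $Z_\lambda$. Related Gaussian maximal inequalities appear in [13] and [15]; we do not use them.

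Throughout the proof, $\lesssim$ and $O(\cdot)$ hide absolute constants, and $C$ denotes an absolute constant.

*Reductions.* Let $\theta\le1/100$ and $Z^*=\sup_{0\le\lambda\le\theta/2}Z_\lambda$. It suffices to bound the tail of $Z^*$, and then take $\theta_0=1/200$. Put $\eta=\omega^{-2}$ and $\gamma=1-\eta$. We will prove

$$\mathrm E\,(Z^*)^\gamma\lesssim\omega^3. \tag{6}$$

This implies the lemma by taking independent copies, an idea akin to Stein's [14]. By (6) and Markov's inequality, there is $H\lesssim\omega^{3/\gamma}\lesssim\omega^3$ such that $\Pr\{Z^*\le H\}\ge1/2$ in every problem satisfying the hypotheses.

Apply this to a new problem whose examples are $N$-tuples of independent examples. Its concepts are pairs $(c,k)$, acting on coordinate $k$, and under the prior $k$ is uniform. Its $Z^*$ is at least $1/N$ times the maximum of $N$ independent copies of the original $Z^*$. Hence $\Pr\{Z^*\le NH\}^N\ge1/2$ in the original problem, so $\Pr\{Z^*>NH\}\le1/N$. Take $N=\lfloor\tau/H\rfloor$ for $\tau\ge H$; smaller $\tau$ are trivial.

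In proving (6) we may assume that $P$ has finite support. The general case follows by sampling concepts from $P$, and applying the law of large numbers at rational $\lambda$ and Fatou's lemma.

Divide $(0,\theta)$ into $n=\lceil\sqrt m\,\theta\rceil+1$ equal cells. We will choose a deterministic point $\lambda_j$ in the $j$th cell. Since $\psi_c''\lesssim1$, the function $\log Z_\lambda+Cm\lambda^2$ is convex. Interpolating between $0,\lambda_1,\dots,\lambda_n$ gives

$$Z^*\lesssim1+\max_jZ_{\lambda_j}.$$

If $\theta T>1$, then $T=\log(3m)$ and $\omega\ge\sqrt m/T$, so (6) follows from $\mathrm E\max_jZ_{\lambda_j}\le n\lesssim\omega^3$. We therefore assume $\theta T\le1$, which gives

$$n\theta T\lesssim\omega,\qquad m\theta^4\le\omega^2. \tag{7}$$

*Hybrid samples.* Let $v_{c,\lambda}=e^{\lambda X_c-\psi_c(\lambda)}-1\in L^2(D)$. For $0<\lambda\le\theta$, Taylor's formula gives

$$|v_{c,\lambda}|\lesssim\lambda(1+|X_c|)e^{\lambda|X_c|},\qquad |\lambda\partial_\lambda v_{c,\lambda}-v_{c,\lambda}|\lesssim\lambda^2(1+|X_c|)^2e^{\lambda|X_c|}. \tag{8}$$

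Let $W_1,\dots,W_m$ be independent centered Gaussian processes on $L^2(D)$ with covariance $\langle\cdot,\cdot\rangle$, independent of $S$. For each $i$ we have a *data factor* and a *Gaussian factor*,

$$f=1+v_{c,\lambda}(x_i)\qquad\text{and}\qquad f=\exp\big(W_i(v_{c,\lambda})-\tfrac12\|v_{c,\lambda}\|_2^2\big).$$

By (1) and (8), factors of both kinds are positive and satisfy

$$\mathrm Ef=1,\quad\|f-1\|_8\lesssim\lambda,\quad\|1/f\|_{12}\lesssim1,\quad\|\lambda\partial_\lambda f-(f-1)\|_2\lesssim\lambda^2. \tag{9}$$

For a Gaussian factor, we use that $f-1$ and $\lambda\partial_\lambda f$ are both within $O(\lambda^2)$ of $W_i(v_{c,\lambda})$ in $L^2$. For $f-1$ this also holds in $L^3$.

Let $Z^k_\lambda$ be the $P$-average of the product of data factors for $i\le k$ and Gaussian factors for $i>k$. Thus $Z^m_\lambda=Z_\lambda$. Let $B^k_\lambda$ be the same average with factor $k$ omitted. Let $Q^k_\lambda$ be $P$ reweighted by this shorter product and normalized. Then

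$$Z^k_\lambda=B^k_\lambda(1+\xi^{\rm D}),\qquad Z^{k-1}_\lambda=B^k_\lambda(1+\xi^{\rm G}),$$

where $\xi=\mathrm E_{c\sim Q^k_\lambda}[f]-1$ is formed with the $k$th factor of the indicated kind.

Put $\bar v^k_\lambda=\mathrm E_{c\sim Q^k_\lambda}[v_{c,\lambda}]$, and condition on the other factors. Both variables $\xi$ are centered, and

$$\xi^{\rm D}=\bar v^k_\lambda(x_k),\qquad\xi^{\rm G}=W_k(\bar v^k_\lambda)+\zeta,\qquad\|\zeta\|_3\lesssim\lambda^2, \tag{10}$$

where $\zeta$ is orthogonal to all linear functionals of $W_k$. In particular, $\mathrm E\xi^2\ge\|\bar v^k_\lambda\|_2^2$ in both cases.

*Choice of the grid.* Define

$$V(\lambda)=\sum_{k=1}^m\mathrm E\big[(B^k_\lambda)^\gamma\,\|\bar v^k_\lambda\|_2^2\big].$$

We bound $V$ by differentiating $\mathrm E(Z^k_\lambda)^\gamma$ one factor at a time. The moment bounds (9), independence, and the finiteness of $P$ justify differentiation under the expectation.

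Write $Z^k_\lambda=B(1+\xi)$ with respect to the factor being differentiated, and let $\bar v$ be the corresponding average of $v_{c,\lambda}$. That factor contributes

$$\gamma\,\mathrm E\big[B^\gamma(1+\xi)^{-\eta}(\xi+\rho)\big]$$

to $\lambda\partial_\lambda\mathrm E(Z^k_\lambda)^\gamma$. Here, conditionally on the other factors, $\rho$ is centered and $\|\rho\|_2\lesssim\lambda^2$. Taylor's formula gives

$$(1+\xi)^{-\eta}=1-\eta(\xi+\rho'),\qquad|\rho'|\le\xi^2\max\{1,(1+\xi)^{-3}\}.$$

By (9) and the inequalities of Jensen and Hölder, $\|\rho'\|_2\lesssim\lambda^2$. Conditionally, therefore,

$$\mathrm E(\xi+\rho)(\xi+\rho')\ge\tfrac12\|\bar v\|_2^2-C\lambda^4 .$$

Since $\mathrm EB^\gamma\le1$, the contribution is at most $-\gamma\eta\big(\tfrac12\mathrm E[B^\gamma\|\bar v\|_2^2]-C\lambda^4\big)$.

Now sum over all factors and over $k=0,\dots,m$. The term of $V$ with index $k$ arises $k$ times from $Z^k$ and $m-k+1$ times from $Z^{k-1}$. Thus

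$$\lambda\,\partial_\lambda\,\frac1{m+1}\sum_{k=0}^m\mathrm E(Z^k_\lambda)^\gamma\le-\gamma\eta\Big(\tfrac12V(\lambda)-Cm\lambda^4\Big).$$

The average being differentiated lies in $[0,1]$. Integrating gives

$$\int_0^\theta V(\lambda)\,\frac{d\lambda}\lambda\lesssim\eta^{-1}+m\theta^4\lesssim\omega^2.$$

Choose $\lambda_j$ so that $V(\lambda_j)$ is at most the mean of $V$ over the $j$th cell. Then

$$\sum_{j=1}^nV(\lambda_j)\lesssim n\omega^2. \tag{11}$$

*The Gaussian case.* The vector $(Z^0_{\lambda_j})_j$ has the law of

$$z_j(g)=\mathrm E_{c\sim P}\exp\big(\langle w_{c,j},g\rangle-\tfrac12|w_{c,j}|^2\big),\qquad w_{c,j}=\sqrt m\,v_{c,\lambda_j},$$

where $g$ is standard Gaussian in the finite-dimensional span of the $w_{c,j}$. Let $\mathcal G_0$ be the whole space, and let

$$\mathcal G_j=\{g:\ z_i(g)\le\tau\text{ and }z_i(-g)\le\tau\text{ for all }i\le j\},\qquad p_j(w)=\Pr\{g+w\in\mathcal G_j\}.$$

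The sets $\mathcal G_j$ are convex and symmetric. On the symmetric set $\mathcal G_{j-1}\setminus\mathcal G_j$ we have $z_j(g)+z_j(-g)>\tau$. Shifting the Gaussian measure and rearranging the sum gives

$$\begin{aligned}
\tau\Pr\{g\notin\mathcal G_n\}&\le2\,\mathrm E_{c\sim P}\sum_{j=1}^n\big(p_{j-1}(w_{c,j})-p_j(w_{c,j})\big)\\
&\le2+2\,\mathrm E_{c\sim P}\sum_{j=1}^{n-1}\big(p_j(w_{c,j+1})-p_j(w_{c,j})\big).
\end{aligned}$$

Anderson's inequality [1] states that $\Pr\{g+w\in\mathcal G\}\le\Pr\{g+tw\in\mathcal G\}$ for every symmetric convex $\mathcal G$ and $t\in[0,1]$. We apply it with $t=\lambda_j/\lambda_{j+1}$. Each $p_j$ is $1$-Lipschitz, and $\|\partial_\lambda(v_{c,\lambda}/\lambda)\|_2\lesssim1$ by (8). Hence

$$p_j(w_{c,j+1})-p_j(w_{c,j})\le\lambda_j\left|\frac{w_{c,j+1}}{\lambda_{j+1}}-\frac{w_{c,j}}{\lambda_j}\right|\lesssim\sqrt m\,\theta\,(\lambda_{j+1}-\lambda_j).$$

Summing yields $\Pr\{\max_jZ^0_{\lambda_j}>\tau\}\lesssim\omega/\tau$. Integration in $\tau$ then gives

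$$\mathrm E\big(\max_jZ^0_{\lambda_j}\big)^\gamma\lesssim\omega/\eta=\omega^3. \tag{12}$$

*A smoothed maximum.* For $z\in(0,\infty)^n$, let $M=\max_jz_j$ and

$$\Sigma(z)=\sum_j(z_j-1)_+^4,\qquad Y(z)=\int_0^\infty\big(1-e^{-\Sigma(z/y)}\big)\,dy.$$

Equivalently, $Y(z)=\mathrm E\max_jz_jU_j$, where the $U_j\in(0,1]$ are i.i.d. with distribution function $\exp(-(1/u-1)_+^4)$. So $Y$ is convex, nondecreasing and homogeneous of degree one, and $M\lesssim Y\le M$.

Write $\mathsf D^i[h]$ for the $i$th derivative in direction $h$. For $i\le3$, Hölder's inequality gives $|\mathsf D^i\Sigma[h]|\lesssim(1+\Sigma)\|h\|_3^i$. Hence $|\mathsf D^ie^{-\Sigma}[h]|\lesssim e^{-\Sigma/2}\|h\|_3^i$, and

$$|\mathsf D^iY[h]|\lesssim\|h\|_3^i\int_0^My^{-i}e^{-(M/y-1)^4/2}\,dy\lesssim M^{1-i}\|h\|_3^i\qquad(i=1,2,3).$$

Therefore $\Phi=Y^\gamma$ satisfies $|\mathsf D^3\Phi[h]|\lesssim M^{\gamma-3}\|h\|_3^3$, with no dependence on $n$.

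Take $h_j=z_j\xi_j$ with $\xi_j>-1$. The largest coordinate of $z+th$ is at least $(1-t)M$. The integral form of Taylor's remainder gives

$$\Big|\Phi(z+h)-\Phi(z)-\mathsf D\Phi[h]-\tfrac12\mathsf D^2\Phi[h]\Big|\lesssim M^{\gamma-3}\|h\|_3^3\int_0^1(1-t)^{\gamma-1}dt\lesssim\sum_jz_j^\gamma|\xi_j|^3. \tag{13}$$

*Replacement.* Let $u_k=\mathrm E\,\Phi\big((Z^k_{\lambda_j})_j\big)$. To compare $u_k$ with $u_{k-1}$, condition on all factors but the $k$th. Apply (13) at $z_j=B^k_{\lambda_j}$, once with $\xi^{\rm D}$ and once with $\xi^{\rm G}$. The linear terms have mean zero.

By (10), the covariance matrix of $(\xi_j^{\rm G})_j$ exceeds that of $(\xi_j^{\rm D})_j$ by a positive semidefinite matrix $\Gamma$ with entries $O(\theta^4)$. Convexity of $Y$ gives

$$\nabla^2\Phi\succeq-\gamma\eta\,Y^{\gamma-2}\,\nabla Y\nabla Y^{\!\top}.$$

Also $\partial_jY\ge0$ and $\sum_jz_j\partial_jY=Y$. So the difference of the quadratic terms is

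$$-\tfrac12\sum_{i,j}z_iz_j\Gamma_{ij}\,\partial_i\partial_j\Phi(z)\le C\eta\theta^4\,\Phi(z).$$

Moreover $\mathrm E\Phi(z)\lesssim u_{k-1}$. To see this, consider the largest coordinate of $z$ and use

$$\mathrm E(1+\xi^{\rm G})^\gamma\ge\big(\mathrm E(1+\xi^{\rm G})^{-1}\big)^{-\gamma}\gtrsim1.$$

It remains to bound the third moments. Write $\bar v=\bar v^k_{\lambda_j}$. By (10), $\mathrm E|\xi^{\rm G}|^3\lesssim\theta\|\bar v\|_2^2+\theta^6$.

Split $\xi^{\rm D}=\xi_1+\xi_2$, where $\xi_1$ is the $Q^k_{\lambda_j}$-average of $v_{c,\lambda_j}\mathrm I_{\{|X_c|\le8T\}}$. Since $\theta T\le1$, (8) gives $|\xi_1|\lesssim\theta T$. In the bounded case $\xi_2=0$. Otherwise,

$$\|\xi_2\|_3\lesssim\theta\,\sup_c\Pr\{|X_c|>8T\}^{1/6}\lesssim\theta/m.$$

In both cases, $\mathrm E|\xi^{\rm D}|^3\lesssim\theta T(\|\bar v\|_2^2+m^{-2})$.

We have shown that $u_k\le(1+C\eta\theta^4)u_{k-1}+\epsilon_k$, with $\epsilon_k\ge0$. By (7) and (11),

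$$\sum_k\epsilon_k\lesssim\theta T\sum_jV(\lambda_j)+mn\big(\theta Tm^{-2}+\theta^6\big)\lesssim\omega^3.$$

Since $m\eta\theta^4\le1$, iteration and (12) give $u_m\lesssim u_0+\omega^3\lesssim\omega^3$. This proves (6), and with it the lemma. ∎

We now derive Theorem 1. Apply Lemma 1 to both $X_c$ and $-X_c$, with $\theta_i=2^{-i}\theta_0$ and $\tau_i=C\omega_i^4/\delta$. Stop at the first $i\ge0$ for which $T\sqrt m\,\theta_i^2<1$. The sum of the $1/\omega_i$ over these indices is bounded. Together with (5), this shows that with probability at least $1-\delta/2$, for all $Q$ and all $|\lambda|\le\theta_0$,

$$m\Big(\lambda\big(\hat l(Q)-l(Q)\big)-\mathrm E_Q[\psi_c(\lambda)]\Big)\le K+\log\frac{A_1}\delta+4\log\big(1+T\sqrt m\,\lambda^2\big), \tag{14}$$

where $A_1$ is absolute.

For large $K$ we need only a coarser bound, of the kind known from [7, 11]. Let $R=1+K+\log\delta^{-1}$ and $\Delta(c)=m\phi(\hat l(c),l(c))$. By (2), $\Pr\{\Delta(c)>t\}\le2e^{-t}$, so $\mathrm E\,e^{k\Delta(c)/(k+1)}\le2k+1$ for $k\ge1$.

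Apply Markov's inequality under the prior at level $\delta/(4k)$, for $k=1,2,4,\dots$. Then change measure and use the convexity of $\phi$. Choosing $k\in[R,2R)$ shows that with probability at least $1-\delta/2$, for all $Q$,

$$m\phi(\hat l(Q),l(Q))\le\Big(1+\frac1k\Big)\Big(K+\log\frac{4k(2k+1)}\delta\Big)\le K+\log\frac{A_2R^2}\delta, \tag{15}$$

where $A_2\ge1$ is absolute.

Fix a sample satisfying (14) and (15), and fix $Q$. Put $y=sTR/\sqrt m$, and let $H$ be the right-hand side of (4). If $A(1+y)^4\ge A_2R^2$, then (15) already gives (4). Otherwise $H\le R+\log(A_2R^2)\le A_3R$, where $A_3\ge1$ is absolute and does not depend on $A$. For $A$ large enough,

$$\frac{sH}m\le\frac{A_3y^2}R\le A_3\sqrt{A_2/A}\le\theta_0^2.$$

Suppose that (4) fails. Then there is $q$ strictly between $l(Q)$ and $\hat l(Q)$ with $m\phi(q,l(Q))=H$. Let $(\lambda,\lambda')$ be a subgradient of $\phi$ at $(q,l(Q))$. By (3), $\lambda^2\le sH/m$. Hence $|\lambda|\le\theta_0$ and $T\sqrt m\,\lambda^2\le A_3y$.

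The Legendre transform in (2) is infinite for arguments outside $J$. Convex duality and (2) therefore give

$$\psi_c(\lambda)\le\sup_{q'\in J}\big\{\lambda(q'-l(c))-\phi(q',l(c))\big\}\le\lambda(q-l(c))-\frac Hm-\lambda'\big(l(c)-l(Q)\big).$$

Average over $Q$. Since $\lambda$ has the sign of $\hat l(Q)-q$, the left-hand side of (14) is at least $H$. Its right-hand side is smaller than $H$ once $A>A_1A_3^4$. This contradiction proves Theorem 1. ∎

Note that (14) uses only assumption (1). It lets the cumulant function depend on the concept, as in [2], and allows exact optimization over $|\lambda|\le\theta_0/b$.

### 1.1 A matching lower bound

In the Gaussian part of the proof, the term $\sqrt m\,\theta^2$ measures how far the curve $\lambda\mapsto\sqrt m\,v_{c,\lambda}$ departs from a ray. Once the loss takes three values, this curvature can be exploited.

Let $\mu$ be a distribution with mean zero, at least three points in its support, and $\int e^{|y|/b}d\mu\le3$. Let $\psi$ be its cumulant function, and put

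$$\phi_\mu(q,l)=\max_{|\lambda|\le1/(2b)}\{\lambda(q-l)-\psi(\lambda)\}.$$

If every concept has loss distribution $\mu$, then $\phi_\mu$ is Chernoff-type. It satisfies (3) with constant $s$, because $\psi''$ is bounded below on $[-1/(2b),1/(2b)]$.

**Theorem 2** *There is $a=a(\mu,b)>0$ with the following property. For all $m\ge1$ and $0<K_0\le m$, there are a data distribution, a loss and a prior such that every concept has loss distribution $\mu$, and with probability at least $1/2$ some posterior $Q$ has $K\le K_0$ and*

$$m\,\phi_\mu\big(\hat l(Q),l(Q)\big)\ge K+a\log\frac{K_0}{\sqrt m}-\frac1a.$$

Thus, for $\delta<1/2$, any valid bound $m\phi_\mu\le K+F(K)$ with $F$ nondecreasing has $F(K_0)\ge a\log(K_0/\sqrt m)-1/a$. The same holds for the full Cramér transform of $\mu$, which is larger than $\phi_\mu$. For bounded $\mu$, this matches Theorem 1 up to constants throughout $K_0\le m$. Adding a constant makes such a loss nonnegative.

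The construction makes $Z_\lambda$ fluctuate almost independently at many nearby values of $\lambda$. It uses a moment recursion with an unstable fixed point, of a kind familiar from hierarchical disordered models [5].

*Parameters.* Rescale so that $b=1$. From now on, constants may depend on $\mu$. If $K_0/\sqrt m$ is bounded, take $Q=P$ and $a$ small. So assume that this ratio is large. For a large constant $C_0$, put

$$\kappa=\min\Big\{\frac{K_0}{C_0\sqrt m},\ m^{1/4}\Big\},\qquad\theta^2=\frac\kappa{\sqrt m}.$$

Then $\theta\le\kappa^{-1/2}$ and $\log\kappa\ge\frac12\log(K_0/\sqrt m)-O(1)$.

*A plane curve.* The functions $1,y,y^2$ are linearly independent in $L^1(\mu)$. So there are bounded $f_1,f_2$ with $\int f_i\,d\mu=0$ and $\int f_i\,y^j\,d\mu=j!\,\mathrm I_{\{i=j\}}$ for $i,j\in\{1,2\}$. They satisfy $\int f_ie^{\lambda y-\psi(\lambda)}d\mu=\lambda^i+O(\lambda^3)$. Define the $\mathbb R^2$-valued function

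$$\mathbf f=\Big(\frac{2f_1}\theta-\frac{f_2}{\theta^2},\ \sqrt2\,\Big(\frac{f_2}{\theta^2}-\frac{f_1}\theta\Big)\Big),\qquad|\mathbf f|\lesssim\theta^{-2}.$$

For $\lambda=\theta(1+u)$ with $0\le u\le1$,

$$w(u):=\int\mathbf f\,e^{\lambda y-\psi(\lambda)}d\mu=\big(1-u^2,\ \sqrt2(u+u^2)\big)+O(\theta).$$

The leading term has squared length $1+4u^3+3u^4$. Therefore

$$|w(u)|^2=1+O(u^3+\theta),\qquad\langle w(u),w(u')\rangle\le1-(u-u')^2+O(u^3+u'^3+\theta). \tag{16}$$

The length is constant to second order, while the direction changes to first order.

*Amplification.* For an integer $N$, define $\varepsilon>0$ by $\varepsilon^2=(e^{1/N}-1)/(e-1)$. Fix $N$ so large that $N\varepsilon^2(e-1)\le1.01$ and $\varepsilon(e^4+1)\le0.01$. The map

$$G(t)=\big(1+\varepsilon^2(t-1)\big)^N$$

is increasing and strictly convex on $[1,\infty)$, with fixed points $1$ and $e$. Hence $G(t)<t$ on $(1,e)$, and $G'(e)>1$. Choose $\nu>1$ and $d\in(0,0.01)$ such that $\nu^{13}\le G'\le\nu^{14}$ on $[e-d,e+d]$.

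Let

$$L=\lfloor a_0\log\kappa\rfloor,\qquad r=\lfloor(L\log\nu)/4\rfloor,\qquad n=\lceil e^{3r}\rceil\le\nu^L.$$

Here $a_0>0$ is small enough that $\theta\le\nu^{-15L}$ and $rN^L\le\sqrt\kappa$. For $j\le n$, put $u_j=j\nu^{-6L}$, $\lambda_j=\theta(1+u_j)$ and $w_j=w(u_j)$. For large $L$, all $\langle w_i,w_j\rangle$ lie in $[0,2]$.

Take $r$ complete $N$-ary trees of depth $L$. Keep each edge independently with probability $\varepsilon$, and let $h$ be the set of leaves still joined to their roots. To compute moments, attach independent standard Gaussian vectors $g_\alpha\in\mathbb R^2$ to the leaves, and set

$$\tilde Z_j=\mathrm E_h\prod_{\alpha\in h}\exp\big(\langle w_j,g_\alpha\rangle-\tfrac12|w_j|^2\big).$$

The vector $(\tilde Z_j)_j$ is a coordinatewise product of $r$ independent copies of $Y^{(L)}$. Here $Y^{(0)}_j=\exp(\langle w_j,g\rangle-\frac12|w_j|^2)$, and $Y^{(k+1)}$ is a product of $N$ independent copies of $1+\varepsilon(Y^{(k)}-1)$. All coordinates have mean one. The second moments $M^{(k)}_{ij}=\mathrm E\,Y_i^{(k)}Y_j^{(k)}$ obey

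$$M^{(0)}_{ij}=e^{\langle w_i,w_j\rangle},\qquad M^{(k+1)}_{ij}=G\big(M^{(k)}_{ij}\big).$$

By (16), $|M^{(0)}_{jj}-e|\lesssim\nu^{-15L}$. Each step multiplies this distance by at most $\nu^{14}$, so for large $L$,

$$|M^{(k)}_{jj}-e|\le d\qquad(k\le L).$$

For $i\ne j$, (16) gives $1\le M^{(0)}_{ij}\le e-\nu^{-12L}$. Within $[e-d,e]$, each step multiplies the distance from $e$ by at least $\nu^{13}$. So the iterate is below $e-d$ after $\lceil12L/13\rceil$ steps, and below $1.01$ after a bounded number of further steps. Thus $M^{(L-1)}_{ij}\le1.01$ for large $L$.

Let $t_k=\max_j\mathrm E(Y^{(k)}_j)^3$. Expanding one factor in the recursion, and using $\mathrm E|Y^{(k)}_j-1|^3\le t_k+1$, gives for all $i,j$

$$\mathrm E\big[(Y^{(k+1)}_j)^2\,Y^{(k+1)}_i\big]\le\exp\Big(N\varepsilon^2\big[(M^{(k)}_{jj}-1)+2(M^{(k)}_{ij}-1)+\varepsilon(t_k+1)\big]\Big).$$

Taking $i=j$ shows by induction that $t_k\le e^4$ for $k\le L$. For $i\ne j$ and $k=L-1$, the right-hand side is at most $e^{1.1}$. Consequently,

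$$e^{0.9r}\le\mathrm E\tilde Z_j^2\le e^{1.1r},\qquad\mathrm E\tilde Z_j^3\le e^{4r},\qquad\mathrm E\tilde Z_j^2\tilde Z_i\le e^{1.1r}\quad(i\ne j). \tag{17}$$

*The learning problem.* An example is a triple $x=(\sigma,t,U)$ with independent components:

- $\sigma$ assigns an independent uniform vector $\sigma_\alpha\in\{-1,1\}^2$ to each leaf;
- $t$ is uniform on $\{1,\dots,100m^2\}$;
- $U$ is uniform on $[0,1)$.

A concept is a pair $c=(h,\zeta)$. Under the prior, $h$ is as above and $\zeta$ is an independent uniform element of $[0,1)^{100m^2}$. Define

$$p_{h,\sigma}(y)=1+m^{-1/2}\sum_{\alpha\in h}\langle\sigma_\alpha,\mathbf f(y)\rangle.$$

The perturbation has $\mu$-mean zero and size $O(rN^L/\kappa)=O(\kappa^{-1/2})$. So $p_{h,\sigma}$ is a positive probability density with respect to $\mu$. Let $l(c,x)$ be the quantile function of $p_{h,\sigma}\,\mu$, evaluated at $(U+\zeta_t)\bmod1$. Averaging over $U$ and $\sigma$ shows that every concept has loss distribution $\mu$.

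Except with probability $1/200$, the labels $t_1,\dots,t_m$ are distinct. On this event, averaging over $\zeta$ shows that $Z_{\lambda_j}$ equals

$$Z'_j=\mathrm E_h\prod_{i=1}^m\Big(1+m^{-1/2}\sum_{\alpha\in h}\langle\sigma_{\alpha,i},w_j\rangle\Big).$$

Consider a product of two or three such variables, with indices $j_p$ and independent sets $h_p$. Put

$$\Xi=\sum_{p<p'}|h_p\cap h_{p'}|\,\langle w_{j_p},w_{j_{p'}}\rangle.$$

Odd moments of the signs vanish, so the product has expectation $\mathrm E(1+\Xi/m)^m$. The corresponding product of the $\tilde Z_j$ has expectation $\mathrm E\,e^\Xi$. Since $0\le\Xi\le6\sqrt\kappa\le6m^{1/8}$, the first expectation lies between half the second and the second. So (17) holds for the $Z'_j$, with an extra factor $1/2$ in the lower bound.

Let $\bar Z=n^{-1}\sum_jZ'_j$ and $Z^*=\max_jZ'_j$. Then $\mathrm E[Z_j'^2\bar Z]\le2e^{1.1r}$, and the Cauchy–Schwarz inequality gives

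$$\mathrm EZ^*\ge\frac1n\sum_j\mathrm E\frac{Z_j'^2}{\bar Z}\ge\min_j\frac{(\mathrm EZ_j'^2)^2}{\mathrm E[Z_j'^2\bar Z]}\ge\frac{e^{0.7r}}8.$$

On the other hand, $\mathrm E(Z^*)^2\le ne^{1.1r}\le2e^{4.1r}$. Splitting the tail integral at $1$ and $e^{5r}$ yields

$$\mathrm EZ^*\le3+5r\,\sup_{\tau\ge1}\tau\Pr\{Z^*>\tau\}.$$

For large $r$, there is therefore a $\tau$ such that $\pi=\Pr\{Z^*>\tau\}$ satisfies $\tau\pi\ge3e^{r/2}$.

Now give each example $\lceil2/\pi\rceil$ independent copies of $\sigma$, and let the concept also choose one copy, uniformly under the prior. The loss distributions are unchanged. With probability at least $1-e^{-2}$, some copy has $Z^*>\tau$. If also the labels are distinct, then for some $\lambda\in[\theta,2\theta]$,

$$Z_\lambda\ge\frac{\tau}{\lceil2/\pi\rceil}\ge e^{r/2}.$$

*The posterior.* For this $\lambda$, let $dQ\propto e^{\lambda m\hat l(c)}dP$. Equality holds in (5), so

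$$m\phi_\mu\big(\hat l(Q),l(Q)\big)\ge\lambda m\hat l(Q)-m\psi(\lambda)=K+\log Z_\lambda\ge K+r/2.$$

It remains to bound $K$. The function $\Lambda(\lambda)=\log\mathrm E_{c\sim P}\,e^{\lambda m\hat l(c)}$ is convex and vanishes at zero. It is nonnegative at the chosen $\lambda$. Hence

$$K=\lambda\Lambda'(\lambda)-\Lambda(\lambda)\le\Lambda(2\lambda)-2\Lambda(\lambda)\le\max\{0,\Lambda(4\theta)\}.$$

By Markov's inequality, $\Lambda(4\theta)\le m\psi(4\theta)+\log4$ with probability at least $3/4$. Since $m\theta^2\le K_0/C_0$, this gives $K\le K_0$ when $C_0$ is large.

The three exceptional events have total probability at most $1/200+e^{-2}+1/4<1/2$. Finally, $r\gtrsim\log\kappa\gtrsim\log(K_0/\sqrt m)$. This proves Theorem 2. ∎

We have not determined the best coefficient of $\log(K/\sqrt m)$. Nor do we know whether the factor $T=\log(3m)$ is needed for unbounded losses. Theorem 2 requires three loss values, so it gives no lower bound for the Bernoulli relative entropy.
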